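# The Cost of Eliminating Inverse from Robust Queries in Relational to RDF Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the method of *universal simulation solutions*, introduced by Boneva, Staworko, and Lozano for relational to RDF data exchange, reaches beyond forward nested regular expressions (NREs). We consider Boolean queries on finite graphs. An NRE takes its certain answer on every universal simulation solution exactly when it is *robust under simulation*. We show that the robust NREs are those equivalent to a positive Boolean combination of forward NREs. Our main result is that this elimination of inverse has doubly exponential cost. We construct robust NREs of size $O(n^3)$, over five predicates, such that every equivalent Boolean combination of forward NREs has size $2^{2^{\Omega(n)}}$, even if negated tests are allowed. Doubly exponential size always suffices. Finally, we show that deciding whether an NRE is robust is PSPACE-complete.

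## 1 Introduction

RDF graphs published on the Web are often exports of relational databases, and the applications that read them expect a certain structure. Shape schemas describe that structure. For instance, the ShEx definition

```
:TAuthor { :wrote @:TPaper + }
```

asks that every author have written at least one paper. If the database lists an author but no paper, the export has to invent a node. There are then many acceptable target graphs, called *solutions*. A Boolean query has the *certain answer* true if it holds in all of them.

Boneva, Staworko, and Lozano [2] showed how to compute certain answers in this situation. Recursive shapes may rule out a finite solution that maps homomorphically to all others. In their consistent constructive settings, however, there is always a finite solution that is *simulated* by all others. This *universal simulation solution* gives the certain answer to every query that is robust under simulation.

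Their example of a robust language is the class of *forward* nested regular expressions, those that do not use inverse. For a fixed setting, forward NREs can thus be answered in time polynomial in the instance and the query. For unrestricted NREs, the same problem is PSPACE-hard in a suitable fixed setting.

In the present paper we ask how much is lost by forbidding inverse. Robustness is a semantic condition, and an NRE can satisfy it while navigating backwards. Such an NRE is answered in polynomial time by the same algorithm. We determine what these queries add in expressive power and in succinctness.

Our contributions, all for Boolean queries on finite graphs, are as follows.

- We observe that robustness is necessary for an NRE to take its certain answer on every universal simulation solution (Proposition 1).
- We show that an NRE is robust if and only if it is equivalent to a positive Boolean combination of forward NREs, and that a combination of doubly exponential size suffices (Theorem 1).
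- We show that recognizing robust NREs is PSPACE-complete (Theorem 2).
- We prove that the doubly exponential increase is unavoidable (Theorem 3). Our queries have size $O(n^3)$, five predicates, and a single level of nesting. Every equivalent Boolean combination of forward NREs has size $2^{\Omega(2^{n/2}/n^2)}$. The bound allows arbitrary nesting and negated tests, that is, the tests of propositional dynamic logic.

Up to conjunction, the language of [2] is therefore expressively complete among the robust NREs. Their algorithm nevertheless handles queries that need doubly exponential size in that language.

**Organization.** Section 2 gives an example and Section 3 fixes the definitions. Section 4 characterizes the robust NREs, and Section 5 presents the lower bound. Section 6 discusses related work and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Introductory Example

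A conference database has two unary relations, exported with an IRI constructor $\mathit{per}$:
$$\mathit{Author}(x)\Rightarrow \mathsf{TAuthor}(\mathit{per}(x)),\qquad \mathit{Referee}(x)\Rightarrow \mathsf{TReferee}(\mathit{per}(x)).$$
The target schema is

```
:TAuthor  { :wrote    @:TPaper + }
:TReferee { :reviewed @:TPaper + }
:TPaper   { }
```

For the instance $\{\mathit{Author}(1),\mathit{Referee}(2)\}$, one universal simulation solution uses a single null paper:
$$U=\{(\mathit{per}(1),\mathsf{wrote},\bot),\ (\mathit{per}(2),\mathsf{reviewed},\bot)\}.$$

Inverse can behave in several ways here. The query $\mathsf{wrote}\cdot\mathsf{reviewed}^-$ asks for a paper with both an author and a referee. It is true in $U$ but is not certain, because the two papers may differ. So it is not robust.

The query $\mathsf{wrote}^-\cdot\mathsf{reviewed}$ asks for a person who both wrote and reviewed. It is equivalent to the forward NRE $[\mathsf{wrote}]\cdot\mathsf{reviewed}$.

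For a constant $\ell$, the query $\mathsf{wrote}\cdot\langle\ell\rangle\cdot\mathsf{reviewed}^-$ is the conjunction of $\mathsf{wrote}\cdot\langle\ell\rangle$ and $\mathsf{reviewed}\cdot\langle\ell\rangle$. No single forward NRE expresses it. Indeed, in a graph consisting of two such edges from different persons, a forward match sees at most one edge.

The lower bound rests on a fourth behavior. Several backward tests at a node may follow different paths, which usually destroys robustness. But a query can be written so that any relevant disagreement between those paths already makes it true. It can then safely treat the tests as if they inspected the same path.

## 3 Preliminaries

**Graphs.** A *graph* is a finite set of triples $(u,p,v)$, read as edges labeled by predicates. Its nodes are those occurring in its edges. Each node is literal or non-literal, and is a constant or a null. Literal nodes have no outgoing edges. Unless stated otherwise, paths are directed and may repeat nodes and edges.

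**Nested regular expressions.** NREs have the grammar
$$E::=\epsilon\mid p\mid\Box\mid\langle\ell\rangle\mid[E]\mid E^*\mid E^-\mid E\cdot E\mid E+E,$$
where $p$ is a predicate and $\ell$ a constant. They denote binary relations on nodes:

- $\epsilon$ is the identity, $p$ follows a $p$-edge, and $\Box$ follows any edge.
- The operators $*$, $-$, $\cdot$, $+$ are reflexive transitive closure, inverse, composition, and union.
- The *label test* $\langle\ell\rangle$ relates the node $\ell$ to itself.
- The *test* $[E]$ relates $v$ to itself if $E$ *matches from* $v$, that is, relates $v$ to some node.

An NRE is *forward* if it does not use inverse. It is *true* in a graph if it matches from some node. Two queries are *equivalent* if they are true in the same graphs. A Boolean combination of NREs is *positive* if it uses only $\land$ and $\lor$. The *size* of a query is that of its syntax tree, and its *depth* is the maximal nesting of square brackets.

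In the lower bound we also allow the forward query to use *negated tests* $[\neg E]$, which hold at the nodes from which $E$ does not match. Elsewhere, NREs have no negation.

**Simulation.** A *simulation* of $G$ by $H$ is a relation between their nodes such that, for each related pair $(u,v)$:

1. $u$ is literal if and only if $v$ is;
2. if $u$ is a constant, then $u=v$;
3. for each edge $(u,p,u')$ of $G$ there is an edge $(v,p,v')$ of $H$ with $u'$ related to $v'$.

The graph $G$ is *simulated by* $H$ if some simulation relates every node of $G$ to a node of $H$. A query is *robust* if its truth in $G$ implies its truth in every graph that simulates $G$. Forward NREs are robust [2, Lemma 4].

**Data exchange.** A *constructive setting* consists of a source schema, a deterministic shape schema, IRI constructors with disjoint ranges, and source-to-target dependencies without existential variables. A *solution* for a source instance is a typed graph satisfying the dependencies and the shapes. We consider only instances satisfying the source constraints, and only *consistent* constructive settings, in which every such instance has a solution. A *universal simulation solution* is a solution simulated by every solution.

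We use two further results of [2]. A robust query takes its certain answer on every universal simulation solution (Theorem 6 there). For a fixed setting, such a solution can be computed in time polynomial in the instance (Theorem 7 there).

**Automata.** Push all inverses down to predicates and wildcards; a test is its own inverse. We give a separate automaton to each top-level expression of a query and to each expression occurring as the body of a test. Following [13], start with one transition, labeled by the expression, from an initial to a final state. Then apply these replacements:

- Replace $F_1+F_2$ by two parallel transitions.
- Replace $F_1\cdot F_2$ by two consecutive transitions through a new state.
- Replace $F^*$ by two consecutive $\epsilon$-transitions through a new state carrying a loop labeled $F$.

Tests remain as labels of *test transitions*. A *run* in a graph may take a test transition when the test holds at the current node. The expression matches from $v$ exactly when a run from $v$ leads from the initial to the final state.

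The automaton of $F$ has at most $|F|+2$ states. Its underlying undirected graph has treewidth at most 2, since each new state is attached only to the endpoints of an existing transition.

## 4 Robust Nested Regular Expressions

We first check that robustness is the right condition to study.

**Proposition 1.** *An NRE is robust if and only if, for every setting and source instance, its value on every universal simulation solution is its certain answer.*

NREs can be evaluated in polynomial time [14]. For a fixed setting, the algorithm of [2] therefore answers robust NREs in time polynomial in the instance and the query. The next theorem says what these queries can express.

**Theorem 1 (Elimination of inverse).** *An NRE $E$ is robust if and only if it is equivalent to a positive Boolean combination of forward NREs. The combination can be chosen of size $2^{2^{O(|E|^4)}}$. If $E$ has no label tests, it can be chosen to be a single forward NRE.*

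A match of $E$ is described by a tree whose edges point in both directions. Robustness lets us replace it by its subtrees that point away from a root. These subtrees need only one more level of nesting than $E$, which allows us to describe them with forward expressions.

The robust NREs also form a decidable class.

**Theorem 2 (Complexity of robustness).** *Deciding whether a given NRE is robust is PSPACE-complete.*

For the upper bound we show that any failure of robustness can be witnessed by duplicating one part of one match.

## 5 Succinctness

We now turn to the main result.

**Theorem 3 (Cost of eliminating inverse).** *For every $n\ge2$ there is a robust NRE $E_n$ of size $O(n^3)$ and depth one, over five fixed predicates and without label tests or wildcards, with the following property. Every Boolean combination of forward NREs equivalent to $E_n$, even with negated tests, has size $2^{\Omega(2^{n/2}/n^2)}$.*

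### 5.1 The Query

We use the predicates $\mathsf a,\mathsf b,\mathsf l,\mathsf r,\mathsf{end}$. Put $g_i=\mathsf a^i\mathsf b$ and $A=g_1+\dots+g_n$. A word $x\in A^*$ factors uniquely into the words $g_i$. Let $\sigma(x)\in\mathbb F_2^n$ have as its $i$-th coordinate the parity of the number of factors $g_i$.

A *block* is a word $\mathsf l\,x\,\mathsf r\,y$ with $x,y\in A^*$. It is

- *unbalanced* if $\sigma(x)\ne\sigma(y)$,
- a *zero block* if $\sigma(x)=\sigma(y)=0$,
- a *shield* if $\sigma(x)=\sigma(y)\ne0$.

The regular language $L_n$ consists of the words formed by an unbalanced block, any number of zero blocks, and $\mathsf{end}$. A shield thus stops all earlier blocks from contributing to a word of $L_n$.

Write $A_i=\sum_{j\ne i}g_j$ and define
$$\begin{aligned}
\mathit{Even}_i&=A_i^*(g_iA_i^*g_iA_i^*)^*,\qquad \mathit{Odd}_i=\mathit{Even}_i\cdot g_iA_i^*,\\
\mathit{Diff}&=\sum_{i=1}^n \mathsf l\cdot(\mathit{Even}_i\cdot\mathsf r\cdot\mathit{Odd}_i+\mathit{Odd}_i\cdot\mathsf r\cdot\mathit{Even}_i),\\
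\mathit{Zero}&=\mathsf l\cdot A^*\cdot[(\mathsf l\cdot\mathit{Even}_1)^-]\cdots[(\mathsf l\cdot\mathit{Even}_n)^-]\cdot\mathsf r\cdot A^*,\\
E_n&=\mathit{Diff}\cdot\mathit{Zero}^*\cdot\mathsf{end}.
\end{aligned}$$
The size of $E_n$ is $O(n^3)$. The expression $\mathit{Diff}$ defines the unbalanced blocks. On its own, $\mathit{Zero}$ does not guarantee a zero block: its tests may follow different paths, and it does not check the second half. Inside $E_n$, any such discrepancy produces a match with fewer iterations of $\mathit{Zero}$.

**Lemma 1.** *$E_n$ is true in a graph if and only if the graph has a path with label in $L_n$. In particular, $E_n$ is robust.*

### 5.2 Replacing a Zero Block by a Shield

Put
$$k=\lceil n/2\rceil,\qquad \lambda=\left\lfloor\frac{2^k}{12(k+1)(n+1)}\right\rfloor .$$
Fix a Boolean combination $Q$ of forward NREs with negated tests, and assume that
$$(n+1)(|Q|+2)<2^\lambda. \tag{1}$$
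We will construct two graphs that $E_n$ distinguishes and $Q$ does not.

Let $\Theta$ be a set of test transitions in one of the automata of $Q$. A *$\Theta$-walk* is a walk in that automaton whose test transitions all belong to $\Theta$. It reads a word in the usual way, with tests reading nothing and $\Box$ reading any letter.

**Lemma 2.** *Under assumption (1), there are a zero block $B$ and a finite set $\mathcal S$ of shields with the following property. For every automaton of $Q$, every $\Theta$, and all states $q,q'$, if a $\Theta$-walk from $q$ to $q'$ reads $B$, then some $\Theta$-walk from $q$ to $q'$ reads a member of $\mathcal S$.*

Informally, an expression of this size keeps track of fewer than $n/2$ parities in each half of a long block. Both halves can therefore be shifted by the same nonzero vector. The lemma covers every $\Theta$ because the values of the tests will depend on the graphs built from $B$.

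### 5.3 Two Indistinguishable Graphs

Let $d$ be the depth of $Q$. A *track* is a path whose inner nodes are fresh. The graph $G$ has nodes $b_0,\dots,b_{d+1}$, a *hub* $h$, and a node $z$. Its edges are:

1. the edge $(b_0,\mathsf{end},z)$;
2. for $0\le j\le d$, a track labeled $B$ from $b_{j+1}$ to $b_j$;
3. for $0\le j\le d$ and $S\in\mathcal S$, a track labeled $S$ from $h$ to $b_j$;
4. loops at $h$ labeled $\mathsf a,\mathsf b,\mathsf l,\mathsf r$;
5. a track labeled $\mathsf l\,g_1\,\mathsf r$ from a fresh node to $b_{d+1}$;
6. for every node $v$ and every edge $(h,p,u)$ listed above, the edge $(v,p,u)$.

We call the edges in item 6, including those leaving $h$, *shortcuts*. The graph $H$ is obtained by deleting all nodes of the track in item 5 except $b_{d+1}$. All nodes are IRIs that do not occur in $Q$.

**Lemma 3.** *$E_n$ is true in $G$ and false in $H$.*

**Lemma 4.** *$Q$ has the same value in $G$ and in $H$.*

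The idea of Lemma 4 is that each level of nesting lets $Q$ see through only one more copy of $B$. Any node farther from $z$ looks like the hub.

By these lemmas, a query equivalent to $E_n$ must violate (1). Its size is at least $2^\lambda/(n+1)-2$, which proves Theorem 3.

## 6 Related Work

NREs originate in nSPARQL [14]. Bienvenu et al. [1] showed that answering them is EXPTIME-complete already in lightweight description logics. Reutter [15] proved that their containment problem is PSPACE-complete, using tree-shaped witnesses whose branching is controlled by the nesting depth. We use the same kind of witnesses. Lutz and Sabellek [9] use bounded branching to characterize rewritability into linear Datalog. Preservation theorems in the spirit of Theorem 1 are known for first-order logic [17] and modal logic [8].

Fletcher et al. [4] eliminate converse from certain star-free Boolean navigational queries. Their target language can test for incoming paths, and they note that outgoing tests alone cannot express $p\cdot q^-$. On trees, backward navigation is eliminated from XPath in [12] and from automata in [18]. Our proof of Theorem 1 borrows from the latter the idea of annotating a node with a summary of the excursions through it.

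The closest lower bounds are the doubly exponential bounds for removing intersection from regular expressions, due to Gelade and Neven [5] and to Gruber and Holzer [6], following Ehrenfeucht and Zeiger [3]. Lemma 2 adapts the separator method of [6] and McNaughton's analysis of group languages [10]. Accepting every mismatch between two copies of a value is a device that also appears in [7].

These results do not directly give Theorem 3. On words, forward tests already express the intersection of regular expressions succinctly. On graphs, expressing an intersection by backward tests generally gives a query that is not robust. Our construction keeps robustness while defeating forward tests of any depth. We know of no earlier superpolynomial lower bound for eliminating inverse from robust NREs.

## 7 Conclusion and Future Work

We have determined which Boolean NREs can be answered on every universal simulation solution. They are the NREs equivalent to positive combinations of forward ones, and recognizing them is PSPACE-complete. Inverse makes them doubly exponentially more succinct. Our upper and lower bounds agree up to the polynomial in the top exponent.

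Several questions remain. We have not treated non-Boolean queries, or queries that are correct on the minimal universal simulation solution of [2] but not on all of them. Theorem 1 also fails for conjunctive path queries. The query "there is a directed $p$-cycle" is robust, because a simulation transfers an infinite path and graphs are finite. Yet any positive combination of forward NREs that holds on a single null with a $p$-loop also holds on a long acyclic $p$-path. It would be interesting to find a syntax for the robust queries that can test cycles.

## A Omitted Definitions and Proofs

### A.1 Proofs for Section 4 (Robust Nested Regular Expressions)

#### Proof of Proposition 1

One direction is [2, Theorem 6]. For the other, assume that $E$ always takes its certain answer on universal simulation solutions. Let $E$ be true in $G$, and let $H$ simulate $G$. Replace the nulls of $H$ by distinct fresh constants, keeping literals literal. This changes neither the simulation nor the value of $E$.

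Take a setting with no shape constraints and one injective constructor $f$ whose range contains the IRIs of $H$. For each predicate $p$ of $H$, it has the dependencies
$$R_p(x,y)\Rightarrow\mathit{Triple}(f(x),p,f(y)),\qquad S_p(x,y)\Rightarrow\mathit{Triple}(f(x),p,y).$$
For the instance encoding $H$, the solutions are the graphs containing $H$.

The graph $G\cup H$ is simulated by $H$, through the union of the given simulation and the identity on $H$. It is therefore a universal simulation solution. Since $E$ is true in $G\cup H$, it is certain, and hence true in $H$. ∎

#### Structures, rules, and expansions

Fix an NRE $E$, and let $C$ be the set of constants in its label tests. Graphs have no isolated nodes, so we may assume that $E$ begins with the test $[\Box+\Box^-]$.

A *structure* is a finite edge-labeled directed graph in which each node carries at most one label from $C$. Several nodes may have the same label. Nodes labeled by a literal have no outgoing edges. Homomorphisms preserve edges and labels, and may send unlabeled nodes to labeled ones. A graph is viewed as the structure in which each node $\ell\in C$ is labeled $\ell$.

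The *collapse* $\widehat P$ of a structure $P$ is the graph obtained by identifying all nodes labeled $\ell$ with $\ell$, turning the other nodes into distinct non-literal nulls, and discarding isolated nodes.

We evaluate $E$ on a structure with Horn rules. There is a fact $q(v)$ for each state $q$ of the automata of $E$ and each node $v$. There are also *global* facts: $\mathit{goal}$, and $q_\ell$ for each state $q$ and $\ell\in C$. Write $\iota_F$ for the initial state of $F$. The *rules of the structure* are:

- $q(v)$ for each final state $q$.
- $q'(v')\to q(v)$ for each transition from $q$ to $q'$ labeled $p$, $p^-$, $\Box$, or $\Box^-$, and each corresponding step from $v$ to $v'$.
- $q'(v)\to q(v)$ for each transition from $q$ to $q'$ labeled $\epsilon$, or labeled $\langle\ell\rangle$ when $v$ has label $\ell$.
- $q'(v)\land\iota_F(v)\to q(v)$ for each transition from $q$ to $q'$ labeled $[F]$.
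- $q(v)\to q_\ell$ and $q_\ell\to q(v)$ when $v$ has label $\ell$.
- $\iota_E(v)\to\mathit{goal}$.

Equally labeled nodes receive the same facts. Thus $q(v)$ is derivable exactly when, after identifying equally labeled nodes, a run from $q$ at $v$ reaches the final state. Consequently, $\mathit{goal}$ is derivable in $P$ if and only if $E$ is true in $\widehat P$. We then say that $P$ *satisfies* $E$. Homomorphisms preserve derivations.

An *expansion* of $F$ is a tree-shaped structure built from an accepting walk of its automaton, starting at a root:

- For each step along an edge, add an edge in the required direction to a fresh node. A wildcard may use any predicate.
- For each test $[F']$, attach an expansion of $F'$ at the current node.
- Label the nodes so that all label tests hold. Additional labels are permitted.

Every expansion of $E$ satisfies $E$ and has an edge. If $E$ is true in a graph $G$, its accepting runs give an expansion with a homomorphism to $G$. We can label every node that is mapped to some $\ell\in C$; we then call the homomorphism *exact*.

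Call $P'$ an *unfolding* of $P$ if there is a homomorphism $\pi:P'\to P$, onto the nodes of $P$, with two properties. It sends unlabeled nodes to unlabeled nodes, and every edge leaving $\pi(v)$ is the image of an edge leaving $v$.

**Lemma 5.** *If $E$ is robust and $P$ satisfies $E$, then every unfolding $P'$ of $P$ satisfies $E$.*

*Proof.* Relate the image of $\pi(v)$ in $\widehat P$ to the image of $v$ in $\widehat{P'}$, whenever both exist. Edges leaving a null are matched by the definition of unfolding. An edge leaving a constant $\ell$ comes from a node labeled $\ell$, and is matched at any preimage of that node. Every edge of $P$ has a preimage, so every node of $\widehat P$ is related to some node. Hence $\widehat{P'}$ simulates $\widehat P$. ∎

#### Proof of Theorem 1

Positive combinations of forward NREs are robust. For the converse, assume that $E$ is robust and has depth $d$.

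Ignoring edge directions, a rooted tree has *rank at most* $r$ if it consists of a path starting at the root, its *spine*, with any number of trees of rank at most $r-1$ attached by their roots to spine nodes. There are no trees of negative rank. An *out-tree* is a rooted tree whose edges point away from the root.

**Lemma 6.** *If $E$ is true in $G$, then some disjoint union of out-trees of rank at most $d+1$ satisfies $E$ and maps homomorphically to $G$.*

*Proof.* Take an expansion $P$ that maps to $G$. It has rank at most $d$. By induction on rank, passing to a subtree containing the root does not increase rank, and neither does passing to the descendants of a node.

If we move the root to any node $u$, the rank is at most $d+1$. Indeed, take the path from $u$ to the old root as the spine; what hangs from each of its nodes has rank at most $d$. Hence the out-tree $P_u$ of nodes reachable from $u$ by directed paths has rank at most $d+1$. The disjoint union of all $P_u$ is an unfolding of $P$, so Lemma 5 applies. ∎

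Let $Z$ consist of the global facts and the facts $q(\bullet)$, where $\bullet$ is a placeholder for a node. Put $m=|Z|=O(|E|^2)$. A *task* is a set of Horn rules with bodies contained in $Z$ and heads in $Z\cup\{\mathit{done}\}$, with at most one rule per head. The number of tasks is
$$N=(2^m+1)^{m+1}=2^{O(|E|^4)}.$$
A task *succeeds at* $v$ if, with $\bullet$ read as $v$, its rules and those of the structure derive $\mathit{done}$.

For a rule $j=(\Gamma\to\alpha)$ over $Z$, let $D_j$ be the task consisting of the facts in $\Gamma$ and the rule $\alpha\to\mathit{done}$. It succeeds at $v$ exactly when $j$, read at $v$, follows from the rules of the structure.

We use two elementary properties of Horn rules.

- If two sets of rules share only facts in a set $Y$, then the first can be replaced by its Horn consequences over $Y$ without changing which facts of $Y$ are derivable.
- A derivation needs at most one rule per head, namely the first rule that derives it. We call this reduction *pruning*.

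**Lemma 7.** *For every task $D$ and $r\ge0$ there is a forward NRE $F^r_D$ of size $2^{O((r+1)N)}$ such that, for every graph $G$ and node $v$:*

1. *If $F^r_D$ matches from $v$, then $D$ succeeds at $v$.*
2. *If $D$ succeeds at the root of an out-tree $t$ of rank at most $r$, and a homomorphism $t\to G$ sends the root to $v$, then $F^r_D$ matches from $v$.*

*Proof.* We use induction on $r$. Build an automaton whose states are the tasks. A task is final if it succeeds at every node of every graph. There is a transition from $D$ to $D'$ with each of the following labels, provided the stated condition holds in every graph:

- $\langle\ell\rangle$, for $\ell\in C$, if success of $D'$ at $\ell$ implies success of $D$ at $\ell$.
- $p$, for $p$ a predicate of $E$ or $\Box$, if success of $D'$ at the target of a $p$-edge implies success of $D$ at its source. Every edge counts as a $\Box$-edge.
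- $[F^{r-1}_{D_1}]\cdots[F^{r-1}_{D_i}]$, for $r>0$ and $0\le i\le m$, if $D$ succeeds wherever $D',D_1,\dots,D_i$ all succeed.

Let $F_D^r$ be the expression obtained by state elimination with initial state $D$. For the empty language, use two consecutive label tests with different constants. There are $2^{O(m^3)}$ transitions, and eliminating a state multiplies the maximal label size by at most a constant. Each level thus multiplies the size by $2^{O(N)}$. Property 1 follows by reading an accepting run backwards.

For property 2, we follow the spine of $t$, with an inner induction on the number of edges and labels.

*The root has label $\ell$.* Remove the label. The rules lost are rules over $Z$ that hold at every node labeled $\ell$. Add them to $D$ and prune. The resulting task $D'$ succeeds in the remaining tree, and there is a $\langle\ell\rangle$-transition from $D$ to $D'$.

*The root is unlabeled and has an attached tree $t_1$ of rank at most $r-1$, with at least one edge.* Let $t_2$ be the rest of $t$, including the root. Replace the rules of $t_1$ by their consequences over $Z$, add these to $D$, and prune. This gives a task $D'$ that succeeds in $t_2$. It contains at most $m$ added rules $j$, and each $D_j$ succeeds in $t_1$. By the outer induction, all $F^{r-1}_{D_j}$ match from $v$. These tests label a transition from $D$ to $D'$.

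*The root is unlabeled and its only edge is the first spine edge, with predicate $p$.* Let $t'$ be the tree below that edge. Replace $D$ and the rules of the root and of that edge by their consequences with bodies in $Z$ and heads in $Z\cup\{\mathit{done}\}$, now reading $\bullet$ as the child. Pruning gives a task $D'$ that succeeds in $t'$. These consequences can be derived along any $p$-edge, so there is a $p$-transition from $D$ to $D'$. If $p$ does not occur in $E$, the edge has only wildcard rules, and there is a $\Box$-transition instead.

*The tree is one unlabeled node.* It maps to every node of every graph, so $D$ is final. ∎

To finish the proof of Theorem 1, consider
$$\bigvee_J\ \bigwedge_{j\in J}F^{d+1}_{D_j},$$
where $J$ ranges over the sets of rules over global facts that derive $\mathit{goal}$ and have at most one rule per head. If this query is true in $G$, then by property 1 all rules of some $J$ follow from the rules of $G$. Hence $E$ is true in $G$.

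Conversely, suppose that $E$ is true in $G$, and take the trees of Lemma 6. Their rules share only global facts. Thus $\mathit{goal}$ follows from rules over global facts, each a consequence of one tree. Prune these to a set $J$ and apply property 2.

There are at most $N$ disjuncts, so the size is $2^{2^{O(|E|^4)}}$. If $C$ is empty, the only global fact is $\mathit{goal}$. The only $J$ then consists of that fact, and the query is a single NRE. ∎

#### Proof of Theorem 2

Let $X$ be a set of unlabeled nodes of a structure that contains all unlabeled successors of its members. A *split* along $X$ makes two copies of $X$. Each copy keeps all edges within $X$ and all edges from $X$ to labeled nodes. Each edge entering $X$ from outside is directed to one of the two copies. A split is an unfolding.

**Lemma 8.** *$E$ is robust if and only if every split of every expansion of $E$ satisfies $E$.*

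*Proof.* Necessity follows from Lemma 5. For sufficiency, first let $K$ be any collapse satisfying $E$, and let $K'$ be a split of $K$ along $X$. Take an expansion with an exact homomorphism to $K$. Split it along the preimage of $X$, directing each entering edge as its image is directed. The result satisfies $E$ and maps to $K'$. So $K'$ satisfies $E$.

Now let $E$ be true in $G$, and let $H$ simulate $G$. Take an expansion $P$ that maps to $G$. The nulls of $\widehat P$ induce an acyclic graph, and we process them in topological order.

While a copy $v$ of the current null has several incoming edges, split along the set consisting of $v$ and the nulls reachable from it through nulls. Direct one incoming edge of $v$ to the new copy, and all other entering edges to the old copy. This duplicates only $v$ and copies of later nulls, and it preserves the total number of edges entering copies of the current null. The process therefore terminates.

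We obtain a graph $K$ satisfying $E$, with a homomorphism $g:K\to G$. Its nulls induce an acyclic graph, and each has at most one incoming edge. Define $f:K\to H$ so that $f(v)$ simulates $g(v)$:

- Map each constant to itself.
- Map a null without an incoming edge to any node simulating its image in $G$.
- Map the other nulls in topological order, using the simulation along their unique incoming edge.

Edges into constants are preserved too, because a constant is simulated only by itself. So $f$ is a homomorphism, and $E$ is true in $H$. ∎

*Upper bound.* By Lemma 8, $E$ is not robust exactly when some split of an expansion admits a set of facts that is closed under the rules and omits $\mathit{goal}$.

Guess the global part of this set. Describe each node of the expansion by a record of polynomial size. The record gives its label, whether it belongs to $X$, and the facts at its one or two copies. Every required condition concerns the global facts and either one node or one edge, with a choice of copy if the edge enters $X$.

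Now guess the expansion by following the automaton of $E$, storing only the current state and record. At an edge step, guess the edge and the next record, and check the conditions. Predicates absent from $E$ behave alike, so one representative suffices. At a test $[F]$, make a recursive call with the current record. The recursion depth is at most $|E|$. This is a nondeterministic polynomial-space algorithm for non-robustness, and Savitch's theorem applies.

*Lower bound.* Universality of a regular expression $R$ over $\{a,b\}$ is PSPACE-hard [11]. With fresh predicates $s,t,u$, consider
$$s\cdot R\cdot t\ +\ s\cdot(a+b)^*\cdot t\cdot u^-.$$
If $R$ is universal, this query is equivalent to $s(a+b)^*t$ and is robust.

Otherwise take a word $w$ not accepted by $R$. The query is true in the graph of nulls consisting of a path labeled $swt$ and an extra $u$-edge into its last node. This graph is simulated by the disjoint union of that path and a $u$-edge, where the query is false. ∎

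### A.2 Proofs for Section 5 (Succinctness)

#### Proof of Lemma 1

A path with label in $L_n$ gives a match of $E_n$, with all backward tests following that path.

Conversely, choose a match with the least number of iterations of $\mathit{Zero}$. Suppose one of these iterations follows the block $\mathsf l\,x\,\mathsf r\,y$, and let $v$ be the node reached after $\mathsf l\,x$. For each $i$, the backward tests give a path into $v$ labeled $\mathsf l\,x_i$, where $x_i\in A^*$ and the $i$-th coordinate of $\sigma(x_i)$ is zero.

If some $x'\in\{x,x_1,\dots,x_n\}$ had $\sigma(x')\ne\sigma(y)$, the path $\mathsf l\,x'\,\mathsf r\,y$ would match $\mathit{Diff}$. Continuing with the rest of the match would give a match with fewer iterations. Hence
$$\sigma(x)=\sigma(y)=\sigma(x_1)=\dots=\sigma(x_n).$$
Every coordinate of this vector is zero. So all iterations follow zero blocks, and the forward steps of the match spell a word of $L_n$.

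Since $L_n$ is regular, $E_n$ is equivalent to a forward NRE and is robust. ∎

#### Proof of Lemma 2

We need two facts about separators. First, a graph of treewidth less than $\tau$ has a set of at most $\tau$ vertices whose removal leaves components with at most half of its vertices [16].

Second, deleting a set $Y$ of fewer than $2^k/(2k+2)$ vertices from the $k$-dimensional cube leaves a component with more than $2^{k-1}$ vertices. To see this, join each ordered pair of vertices by correcting coordinates from left to right. A vertex lies on at most $(k+1)2^k$ of these $4^k$ routes. If all components had at most $2^{k-1}$ vertices, at least half of the routes would meet $Y$. This would give $|Y|\ge 2^k/(2k+2)$.

In the next lemma, $g_1,\dots,g_n$ are treated as single letters.

**Lemma 9.** *Let $\mathcal A$ be an automaton over $g_1,\dots,g_n$, with $\epsilon$-transitions, that has $M<2^\lambda$ states and treewidth less than $\tau=3(n+1)$. There is a word $W_{\mathcal A}$ with the following property. If a walk from $q$ to $q'$ reads a word $w$ containing $W_{\mathcal A}$ as a factor, then there is a subspace $V\subseteq\mathbb F_2^n$ of dimension greater than $n/2$ such that, for every $\gamma\in V$, some walk from $q$ to $q'$ reads a word $w'$ with $\sigma(w')=\sigma(w)+\gamma$.*

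*Proof.* Fix a state in a strongly connected component $K$. The values of $\sigma$ on closed walks at that state form a subspace $V_K$. For $q\in K$, let $\phi(q)$ be the value, modulo $V_K$, of any walk from the fixed state to $q$. Appending one fixed return walk shows that $\phi$ is well defined.

A walk in $K$ reading $x$ changes $\phi$ by $\sigma(x)$. Closed walks at any state of $K$ therefore have values in $V_K$. By symmetry, $V_K$ does not depend on the fixed state.

*Claim. If $\dim V_K\le n/2$, then some word is read by no walk inside $K$.*

Suppose that every word is read inside $K$. Enlarge $V_K$ to a subspace $V$ of codimension $k$, and consider $\phi$ modulo $V$. Let $\mathcal C$ be the graph on $\mathbb F_2^n/V$ with a $g_i$-edge from $\gamma$ to $\gamma+\sigma(g_i)$. Its edges are symmetric. Some $k$ of the generators form a basis of the quotient, so $\mathcal C$ contains a spanning $k$-cube.

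We have $\tau\lambda<2^k/(2k+2)$. Hence deleting any set $Y$ of at most $\tau\lambda$ vertices leaves a unique component $\mathcal C_Y$ with more than $2^{k-1}$ vertices. These components shrink as $Y$ grows.

A *lift* of a walk in $\mathcal C$ starting at $\gamma$ is a walk in $K$ that reads the same word and starts at a state with $\phi$-value $\gamma$. The $\phi$-values of all states of a lift lie on the original walk. Say that $T\subseteq K$ *covers* $\mathcal C_Y$ if every walk in $\mathcal C_Y$ has a lift inside $T$.

First, $K$ covers $\mathcal C_\emptyset=\mathcal C$. Consider the walk from $\gamma$ reading $x$. For each vertex $\eta$, choose a word $w_\eta$ of value $\eta$, and read inside $K$ the concatenation of all words $w_\eta\,x\,x\,w_\eta$. Each of these factors has value zero. If the reading starts at $\phi$-value $\gamma_0$, then the factor with $\eta=\gamma+\gamma_0$ contains the required lift.

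Next, suppose that $T$ covers $\mathcal C_Y$ and $|Y|\le\tau(\lambda-1)$. Choose $S\subseteq T$ with $|S|\le\tau$ such that each undirected component of $T\setminus S$ has at most $|T|/2$ states. Put $Y'=Y\cup\phi(S)$. Every walk in $\mathcal C_{Y'}$ has a lift inside $T$. That lift avoids $S$, and so lies in one component of $T\setminus S$.

Some single component covers $\mathcal C_{Y'}$. Otherwise, choose for each component a walk that it cannot lift, and join these into one walk in the connected graph $\mathcal C_{Y'}$. No component could lift the joined walk, a contradiction.

After $\lambda$ repetitions we obtain a covering set with at most $M/2^\lambda<1$ states. A covering set is nonempty, so the claim follows.

For each component with $\dim V_K\le n/2$, choose a word that it cannot read. Let $u$ be the concatenation of these words, and put $W_{\mathcal A}=u^M$. A walk changes strongly connected component at most $M-1$ times. A walk reading $w$ therefore reads one copy of $u$ inside a single component $K$, and $\dim V_K>n/2$. Inserting a closed walk in $K$ adds any desired $\gamma\in V_K$ to the value. ∎

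Now take an automaton of $Q$ and a set $\Theta$ of its test transitions. Define an automaton $\mathcal A_\Theta$ over $g_1,\dots,g_n$ with states $(q,j)$, $0\le j\le n$. A transition from $q$ to $q'$ gives:

- $\epsilon$-transitions from $(q,j)$ to $(q',j)$, if it is an $\epsilon$-transition or belongs to $\Theta$;
- $\epsilon$-transitions from $(q,j)$ to $(q',j+1)$ for $j<n$, if it is labeled $\mathsf a$ or $\Box$;
- $g_j$-transitions from $(q,j)$ to $(q',0)$ for $j\ge1$, if it is labeled $\mathsf b$ or $\Box$.

Walks from $(q,0)$ to $(q',0)$ correspond exactly to $\Theta$-walks from $q$ to $q'$ reading words of $A^*$. Replacing each state in a tree decomposition by its $n+1$ copies shows that $\mathcal A_\Theta$ has treewidth less than $3(n+1)$. By (1), it has fewer than $2^\lambda$ states.

Concatenate the words of Lemma 9 for all automata of $Q$ and all $\Theta$, and let $W$ be this concatenation written twice. Then $\sigma(W)=0$, so $B=\mathsf l\,W\,\mathsf r\,W$ is a zero block.

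Given a $\Theta$-walk from $q$ to $q'$ reading $B$, apply Lemma 9 to its two parts that read $W$. The two subspaces have dimension greater than $n/2$, so they share a nonzero vector $\gamma$. Replacing both parts by walks of value $\gamma$ gives a $\Theta$-walk from $q$ to $q'$ that reads a shield. Choose one such shield for each automaton, $\Theta$, $q$, and $q'$ to obtain $\mathcal S$. ∎

#### Proof of Lemma 3

The graph $G$ has a path labeled $\mathsf l\,g_1\,\mathsf r\,B^{d+1}\,\mathsf{end}$, which belongs to $L_n$.

In $H$, shortcuts enter only $h$ and the second nodes of shield tracks. Every edge entering the second node of a track is labeled $\mathsf l$. Hence a path traced backwards from $b_j$ stays on one track until it meets an $\mathsf l$-edge. A block read on a path ending at $b_j$ is thus either a shield, or is $B$ read from $b_{j+1}$.

The only $\mathsf{end}$-edge leaves $b_0$. By induction, a path that reads zero blocks followed by $\mathsf{end}$ starts at some $b_j$. It cannot be preceded by an unbalanced block. So $H$ has no path with label in $L_n$, and Lemma 1 completes the proof. ∎

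#### Proof of Lemma 4

Assign *heights* to the nodes of $G$. The node $b_j$ and the inner nodes of all tracks ending at $b_j$ have height $j$. The hub and the first node of the track in item 5 have height $d+1$. The node $z$ has height $-1$.

*Claim. Let $F$ be a top-level expression of $Q$ or the body of one of its tests, and let $i$ be the depth of $F$. If $v$ has height greater than $i$, then in $G$ the expression $F$ matches from $v$ if and only if it matches from $h$.*

We use induction on $i$. Label tests fail everywhere. By the induction hypothesis, each other test in the automaton of $F$, negated or not, has the same value at all nodes of height at least $i$. Let $\Theta$ be the set of test transitions that hold at these nodes.

An accepting run from $h$ can be started at $v$ instead. Its initial tests still hold, and its first edge, if there is one, can be replaced by a shortcut from $v$.

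Conversely, take an accepting run from $v$. Let $\rho$ be its longest prefix that uses no shortcut and stays at height at least $i$. The prefix does not use the $\mathsf{end}$-edge, so it can be replayed on the loops at $h$. If $\rho$ is the whole run, we are done. If $\rho$ is followed by a shortcut, we take the corresponding edge from $h$ and continue as before.

Otherwise $\rho$ is followed by an edge that is not a shortcut and leads below height $i$. Then $\rho$ ends at $b_i$. It starts above height $i$ and only follows tracks, so it ends by traversing the whole track from $b_{i+1}$ to $b_i$. This last part is a $\Theta$-walk reading $B$, say from $q$ to $q'$.

By Lemma 2, a $\Theta$-walk from $q$ to $q'$ reads some $S\in\mathcal S$. Replay the earlier part of $\rho$ at $h$, and then follow this walk along the track labeled $S$ from $h$ to $b_i$. All nodes of that track have height at least $i$, so its tests hold. We reach $b_i$ in state $q'$ and continue with the original run. This proves the claim.

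Every edge of $G$ that leaves a node of $H$ belongs to $H$. A forward expression, with or without negated tests, therefore matches from a node of $H$ in $G$ exactly when it does so in $H$. The remaining nodes of $G$ have height $d+1$, so by the claim a match from one of them gives a match from $h$. Hence each top-level expression of $Q$ has the same truth value in $G$ and $H$, and so does $Q$. ∎
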